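# Instability by Horizon and Stability by Design in Unconstrained Stochastic Model Predictive Control with Time-invariant Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconstrained stochastic model predictive control (SMPC) is studied for linear systems with constant random parameters, when the same prior is reused at every step. Two results are proved.

First, long horizons can destabilize every plant. The result assumes a fixed prediction gain, a known input matrix, polynomial parameter dependence, a positive prior density on a convex body, and either a single input with stabilizable plants or a fully uncertain state matrix. The trace of the closed-loop matrix, divided by the horizon, then tends to a limit given by an equilibrium measure. The limit is nonzero if the prediction model has a parameter-dependent unstable eigenvalue and all its unstable eigenvalues have positive real part, however improbable they are.

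Second, under nonzero Gaussian noise, one additional cost term keeps all moments of the state bounded for every stabilizable plant of given dimensions. No common gain, parameter bound, estimator or controller memory is needed. This is an existence result, and its constants are very large.

## I. Introduction

Many model uncertainties are constant in time and are naturally described by probability distributions. SMPC for such systems minimizes an expected cost, often evaluated by generalized polynomial chaos (gPC) [1]–[3]. In the usual receding-horizon implementation, each prediction starts from the measured state and the original prior. The controller is therefore a static function of the state. It plans for an ensemble of plants but acts on only one.

Paulson, Streif and Mesbah [1] asked whether such a controller can be made stable by the choice of its cost, given that each plant is stabilizable. Their theorem uses two further ingredients. One is a single gain that stabilizes the gPC model. The other is an assumed inequality between the costs of the true and the predicted successor states. Plantwise stabilizability does not supply them (Section V).

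Deterministic MPC offers two standard routes to stability: a terminal cost [4] and a long horizon [5], [6]. With constant unknown parameters, existing guarantees fall into two groups. The first restricts the family of plants, through a common stabilizing gain or a smallness condition (e.g., [7], [8]). The second gives the controller a memory, which is used for search, switching or estimation [9]–[13]. Memory also enlarges the families that linear feedback can stabilize [14], and nonlinear state feedback for finite or countable families is studied in [15]. Shakouri, Heidema and van Waarde [16] proved that, without noise, some compact sets of stabilizable plants admit no stabilizing static feedback. This suggests that the program of [1] cannot be completed.

This paper shows that the long-horizon route can fail completely, and that the program of [1] can nevertheless be completed.

- **Long horizons (Section III).** For fixed-gain SMPC with a known input matrix, under Assumption 1 below, the slope at which the closed-loop trace grows with the horizon is found exactly. When the slope is nonzero, every long horizon destabilizes every plant, including those that are stable without control. Examples of unstable min–max MPC are known [17]. The present result holds for a class of systems, and the slope depends on neither the weights nor the prior density.
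- **Stability by design (Section IV).** A single smooth static feedback is constructed that stabilizes every stabilizable plant of given dimensions in all moments, provided the Gaussian noise is nonzero. A penalty on the distance from this feedback makes SMPC stable for every horizon and prior. The penalty may vanish on any prescribed ball. To our knowledge, earlier universal stabilizers all have an internal state or depend on time.

The first proof adapts classical arguments on the zeros of extremal polynomials [18], [19]. The second borrows the dense sequence of gains from Mårtensson [10] and state-dependent sampling times from Markov chain theory [20]. Stabilization by noise is known for multiplicative noise [21]. Here additive noise serves as a source of random choices.

### Notation

$|\cdot|$ is the Euclidean norm; $\|\cdot\|$ is the induced matrix norm; $\|x\|_Q^2=x^\top Qx$; $\|f\|_{\mathcal S}=\sup_{\mathcal S}|f|$; $\mathcal S_\delta$ is the closed $\delta$-neighborhood of a set $\mathcal S$; $\mathbf E[X;\mathcal G]$ is the expectation of $X$ times the indicator of the event $\mathcal G$; and $C$ is a finite constant that may change between occurrences.

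## II. Problem Statement

Consider the system
$$x_{t+1}=A(\theta)x_t+B(\theta)u_t+Fw_t,\tag{1}$$
where $x_t\in\mathbb R^n$ is measured and $u_t\in\mathbb R^m$. The parameter $\theta\in\Theta\subseteq\mathbb R^d$ is constant. It has a prior $\mu$ under which $A(\theta)$ and $B(\theta)$ have finite moments of all orders. The disturbances $w_t\sim\mathcal N(0,\Sigma)$ are i.i.d. and independent of $\theta$. The true plant is denoted by $(\hat A,\hat B)$.

Let $\phi_i$ be the prediction of (1) from $\phi_0=x$ under the affine policy $\pi_i=g_i+L_i\phi_i$. For $Q>0$, $R>0$, $P\ge0$ and $N\ge1$, define
$$J_N(x,\pi)=\mathbf E\Big[\sum_{i=0}^{N-1}\big(\|\phi_i\|_Q^2+\|\pi_i\|_R^2\big)+\|\phi_N\|_P^2\Big],\tag{2}$$
where the expectation is over $\theta$ and the noise.

**Problem 1 (Unconstrained SMPC):** Given the measured state $x$, minimize $J_N(x,\pi)$, apply $\pi_0$ to the true plant, and repeat at the next step with the same prior.

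In the *fixed-gain* version, all $L_i$ equal a given matrix $K$, and only the offsets $g_i$ are optimized. The choice $K=0$ gives open-loop input sequences. In the *free-gain* version, used in [1], the $L_i$ are optimized as well.

The fixed-gain version is a strictly convex quadratic program. The noise adds to its cost a term that is independent of $x$ and the $g_i$. Hence its first input is linear in the state, and is written $\pi_0=K_Nx$.

## III. Instability for Long Horizons

The mechanism is visible for $x^+=\theta x+u$ with $K=0$ and a terminal cost only. Without noise, $\phi_N/x$ is an arbitrary monic polynomial of degree $N$ in $\theta$. The optimal one is the orthogonal polynomial of $\mu$, and $K_N$ is minus the sum of its zeros. A prior density symmetric about $\bar\theta$ thus gives $K_N=-N\bar\theta$, however narrow it is. This section shows that stage costs do not remove the effect.

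**Assumption 1:** $B$ is constant and has full column rank, and $A$ is polynomial in $\theta$. The set $\Theta$ is compact and convex with nonempty interior, and $\mu$ has a density that is positive almost everywhere on $\Theta$. In addition, one of the following holds:

1. $m=1$, and $(A(\theta),B)$ is stabilizable for all $\theta\in\Theta$.
2. $m$ is arbitrary, and $\theta$ consists of all $n^2$ entries of $A$.

Put $\tilde A(\theta)=A(\theta)+BK$ and
$$\mathcal S=\{\lambda\in\mathbb C:|\lambda|\le1\}\ \cup\ \bigcup_{\theta\in\Theta}\operatorname{spec}\tilde A(\theta).$$
The equilibrium measure $\nu$ of $\mathcal S$ is the unique probability measure on $\mathcal S$ that maximizes $\iint\log|\lambda-\lambda'|\,d\nu\,d\nu$. The maximum is $\log\operatorname{cap}\mathcal S$. The barycenter
$$\lambda_{\mathcal S}=\int\lambda\,d\nu(\lambda)$$
is real, because $\mathcal S$ is symmetric under conjugation.

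**Proposition 1 (Sign of the barycenter):** Under Assumption 1,
$$\lambda_{\mathcal S}=\int_{|\lambda|>1}(1-|\lambda|^{-2})\operatorname{Re}\lambda\ d\nu(\lambda).$$
In particular, $\lambda_{\mathcal S}>0$ if every point of $\mathcal S$ with $|\lambda|>1$ has positive real part, and at least one such point is not a common eigenvalue of all the $\tilde A(\theta)$.

Proof: See Appendix A. ∎

**Theorem 1:** Consider the fixed-gain version of Problem 1 under Assumption 1, with weights independent of $N$. Then
$$\lim_{N\to\infty}\frac{\operatorname{tr}(BK_N)}{N}=-m\lambda_{\mathcal S}.\tag{3}$$
If $\lambda_{\mathcal S}\ne0$, the spectral radius of $A(\theta)+BK_N$ is at least $(m|\lambda_{\mathcal S}|/n-o(1))N$, uniformly in $\theta\in\Theta$. Every sufficiently long horizon then destabilizes every plant in the family.

Proof: See Appendix B. ∎

**Remark 1:** The theorem also describes the gPC program whenever its order is at least $N\deg A$, since the expansion is then exact. An unstable part of the prior is essential. If every $\tilde A(\theta)$ is Schur, zero offsets have noise-free cost at most $C|x|^2$ for all $N$, and $K_N$ stays bounded. The theorem makes no claim about the free-gain version, and it does not estimate the horizon at which instability begins.

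## IV. Stability by Design

In this section Assumption 1 is dropped, and either version of Problem 1 is allowed. It is assumed that
$$F\Sigma F^\top\ne0.\tag{4}$$

### A. A gain schedule on the norm of the state

The feedback has the form $\kappa(x)=\mathcal K(|x|^2)x$ and works as a ratchet.

The state space is divided into annular zones, each with its own gain. A zone whose gain suits the true plant stops the state from growing. The zones also contain thin marked layers in which many other gains are used. The noise places the state in these layers almost at random.

A run of $n$ nearly deadbeat gains brings the state down through many zones. Crossing a suitable zone upward requires many more than $n$ marked steps in a short time. When marked steps are rare, descent is therefore much more frequent than ascent.

To make this precise, define
$$H_\ell=e^{\ell^3},\qquad\gamma=n(mn+2)+1,\qquad T_\ell=\lceil H_\ell^\gamma\rceil.$$
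Choose positive integers $\ell_k$ and radii $r_k$, $k\ge1$, such that
$$\ell_k\le\ell_{k+1}\le\ell_k+1,\qquad r_{k+1}=r_ke^{3\ell_k^2},\qquad r_k\ge e^{\ell_k^4}.\tag{5}$$
*Shell $k$* is the set $r_k<|x|\le r_{k+1}$, and its states have *level* $\ell_k$. States with $|x|\le r_1$ have level $0$. Fix a dense sequence $G_1,G_2,\dots$ in $\mathbb R^{m\times n}$ with $\|G_j\|\le j$.

Set $\mathcal K=0$ on $[0,r_1^2]$. In shell $k$, with $\ell=\ell_k$, proceed as follows.

1. *Zones.* For $j=1,\dots,\ell$, zone $j$ is the set $r_ke^{(2j-1)\ell}\le|x|\le r_ke^{2j\ell}$.
2. *Cells.* Partition the range $(r_k^2,r_{k+1}^2]$ of $|x|^2$ into finitely many intervals of length at most $e^{-H_\ell}$. No cell meets two zones. The *base gain* of a cell is $G_j$ if it meets zone $j$, and $0$ if it meets no zone.
3. *Marks.* The initial fraction $1/H_\ell$ of each cell is *marked*. On the rest of the cell, $\mathcal K$ equals the base gain.
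4. *Trial gains.* Let $\mathcal M_\ell$ be a $(1/H_\ell)$-net of the ball $\{\|G\|\le\ell\}$, contained in that ball, with at most $(3\ell H_\ell)^{mn}$ elements. Choose disjoint closed intervals in the interior of each marked part, one for each element of $\mathcal M_\ell$. Each occupies a fraction $1/(2|\mathcal M_\ell|)$ of the marked part, and $\mathcal K$ equals the corresponding element there.
5. *Smoothing.* In the remaining gaps, which are all marked, join the neighboring values by smooth convex combinations.

Then $\kappa$ is $C^\infty$, and $\|\mathcal K(|x|^2)\|$ is at most the level of $x$. A state $x$ is called marked if $|x|^2$ is marked.

### B. The modified cost

**Problem 2 (SMPC with a stabilizing cost term):** Fix $\varrho\ge0$. In Problem 1, replace the cost by
$$J_N(x,\pi)+\max\{0,|x|^2-\varrho^2\}\,|\pi_0-\kappa(x)|^2.\tag{6}$$
Here $J_N$ may also be evaluated on a gPC model of any order.

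Problems 1 and 2 coincide for $|x|\le\varrho$. The *reference policy* is $\pi_0=\kappa(x)$ and $\pi_i=K\phi_i$ for $i\ge1$, with $K=0$ in the free-gain version.

As in suboptimal MPC [22], exact minimization is not required. An implementation is *admissible* if it selects, as a Borel function of $x$, a policy whose cost (6) does not exceed that of the reference policy. In the fixed-gain version, Problem 2 remains a strictly convex quadratic program, and its minimizer is admissible.

**Proposition 2 (First input):** There is a constant $c_0$, independent of the choice of (5), such that every admissible implementation applies an input with
$$|u-\kappa(x)|\le c_0(1+|x|)^{1/2}.\tag{7}$$

Proof: See Appendix C. ∎

### C. Stability through a multi-step drift condition

The next two propositions concern a stabilizable true plant under any Borel feedback that satisfies (7). Write $\ell=\ell_k$ and $H=H_\ell$. For $k\ge3$, let
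$$\mathcal B_k=\{x:r_{k-2}<|x|\le r_{k+2}\}.$$
The phrase "for large $\ell$" refers to a threshold that depends only on the plant, $F\Sigma F^\top$, $c_0$ and, where present, the exponent $q$.

**Proposition 3 (Ratchet estimates):** The following hold for large $\ell$.

(i) For every $a\in\mathbb R^n$, the vector $X=a+Fw$ satisfies
$$\mathbf{Pr}[X\text{ is in shell }k\text{ and is marked}]\le2/H.$$
If $k\ge3$ and $\|G\|\le\ell-2$, it also satisfies
$$\mathbf{Pr}\big[X\notin\mathcal B_k\ \text{ or }\ \|\mathcal K(|X|^2)-G\|\le H^{-1/2}\big]\ge H^{-(mn+2)}.$$

(ii) If $|x_0|\le r_k$, then $\mathbf{Pr}\big[\max_{t\le T_{\ell+2}}|x_t|>r_{k+1}\big]\le1/H$.

(iii) If $k\ge3$, then $\mathbf{Pr}[x_t\in\mathcal B_k\text{ for all }0\le t\le T_\ell]\le1/H$ for every $x_0$.

Proof: See Appendix D. ∎

**Proposition 4 (Drift):** Let $q\ge1$, and let $x_0$ lie in shell $k\ge3$. For large $\ell$,
$$\mathbf E|x_{T_\ell}|^q\le2^{-\ell}|x_0|^q,\qquad\mathbf E\max_{t\le T_\ell}|x_t|^q\le H_\ell|x_0|^q.$$

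Proof: See Appendix E. ∎

**Theorem 2:** Suppose that (4) holds.

(a) Let $\vartheta:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a smooth feedback $\kappa$, depending only on $n$, $m$ and $\vartheta$, with the following property. Take any data for Problem 2, any stabilizable pair $(\hat A,\hat B)$, any $q\ge1$ and any $\varepsilon>0$. Then there is a constant $C$ such that every admissible implementation satisfies
$$\mathbf E|x_t|^q\le C\big(1+2^{-t/\vartheta(|x_0|)}|x_0|^{q+\varepsilon}\big)\qquad\text{for all }x_0\in\mathbb R^n,\ t\ge0.\tag{8}$$

(b) Fix the data of Problem 2, an exponent $q\ge1$ and a compact set $\mathcal P$ of controllable pairs. There are a smooth $\kappa$ with bounded schedule $\mathcal K$, an integer $T\ge1$ and a constant $b$ such that every admissible implementation satisfies
$$\mathbf E\big[|x_T|^q\,\big|\,x_0=x\big]\le\tfrac12|x|^q+b\qquad\text{for all }x\in\mathbb R^n,\ (\hat A,\hat B)\in\mathcal P.\tag{9}$$

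Both statements also hold for the static feedback $u=\kappa(x)$.

Proof: See Appendix F. ∎

Stabilizability is necessary for (8). If a row vector $y\ne0$ satisfies $y\hat A=\lambda y$ and $y\hat B=0$ with $|\lambda|\ge1$, then $|y\mathbf Ex_t|\ge|yx_0|$ for all $t$. Thus Problem 2 achieves (8) for exactly those plants for which any controller does. The true plant need not lie in the support of the prior, and $\vartheta$ may grow as slowly as desired.

**Remark 2:** The stabilizing action comes from $\kappa$, and the penalty passes it on to the optimizer. Only (7) is used, so any bounded Borel law may be applied inside a ball. No constraint satisfaction is claimed. The schedule oscillates very rapidly and the constants are very large, so the theorem is not a practical tuning rule.

## V. Case Studies

### A. Van de Vusse reactor with an unstable tail

The linearized reactor in [1] has
$$A(\theta)=\begin{pmatrix}\theta&0\\0.088&0.819\end{pmatrix},\qquad B=\begin{pmatrix}-0.005\\-0.002\end{pmatrix},$$
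with $\theta\in[0.923,0.963]$. Extend the prior by a tail of arbitrarily small probability, so that its density is positive on $[0.923,a]$ for some $a\in(1,2)$. The family is still easy to control: the gain $(200\ \ 0)$ gives the eigenvalues $\theta-1$ and $0.819$.

Now use open-loop input sequences, so that $K=0$. The set $\mathcal S$ is the closed unit disk together with $[1,a]$. The map $\lambda\mapsto\lambda+1/\lambda$ takes its complement conformally onto the complement of $[-2,a+1/a]$. Comparing the expansions of the two Green functions at infinity shows that $\lambda_{\mathcal S}$ is the midpoint of this interval. Theorem 1 gives
$$\operatorname{tr}\big(A(\theta)+BK_N\big)=-\frac{(a-1)^2}{2a}\,N+o(N).$$
For any fixed weights, long horizons therefore destabilize even the nominal, open-loop stable reactor.

### B. A family without a common gain

Let $x^+=\theta x+u+w$, with $\theta$ uniform on $[-2,2]$. Every plant is controllable, so Theorem 2(b) applies. The example shows why the theorem takes its form.

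*No common gain exists.* The first-order gPC matrix has eigenvalues $\pm2/\sqrt3$. They are more than $2$ apart, so no scalar gain stabilizes it.

*One step is not enough.* Suppose that a static law and a function $V\ge cx^2$, with $c>0$, satisfied $\mathbf EV(x_1)\le\beta V(x_0)+b$ for both $\theta=\pm2$, with $\beta<1$. The same inequality would hold if the sign of $\theta$ were chosen at each step to make $|\theta x+u|\ge2|x|$. That choice gives $\mathbf Ex_t^2\ge4^tx_0^2$, a contradiction.

*Noise is needed.* This follows by a fixed-point argument like that of [16]. Suppose that (9) held without noise for a law $u=k(x)x$, $x\ne0$. No plant could then have a fixed point with $|x|^q>2b$. Hence $|1-k(x)|>2$ at all such states. The plant $\theta=-1$ diverges from each of them, again a contradiction.

## VI. Conclusions

Reusing the prior at every step changes the stability theory of MPC. Under Assumption 1, fixed-gain SMPC with a nonzero barycenter destabilizes every plant once the horizon is long. Yet with nonzero Gaussian noise, one additional cost term stabilizes every stabilizable plant without any learning. The long-horizon behavior of the free-gain version with quadratic cost remains open, as do constraints and schedules with practical constants.

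## Appendix

The following facts are taken from [18, Chs. 3–5]. Let $U(z)=\int\log|z-\lambda|\,d\nu(\lambda)$.

- **(F1)** The measure $\nu$ is carried by the boundary of $\mathcal S$. The equality $U=\log\operatorname{cap}\mathcal S$ holds on $\mathcal S$ outside a polar set, and everywhere in the interior of $\mathcal S$. A continuum with more than one point is not polar.
- **(F2)** On a compact set, the $N$th root of the least sup norm of a monic polynomial of degree $N$ tends to the capacity. Also, $\operatorname{cap}\mathcal S_\delta\to\operatorname{cap}\mathcal S$ as $\delta\to0$.
- **(F3)** If $\deg f\le k$, then $|f(z)|\le\|f\|_{\mathcal S}(\operatorname{cap}\mathcal S)^{-k}e^{kU(z)}$ in the unbounded component of $\mathbb C\setminus\mathcal S$.

### A. Proof of Proposition 1

By (F1), $\nu$ is carried by $\{|\lambda|\ge1\}$, and $\operatorname{Re}\int\log(1-z/\lambda)\,d\nu$ is constant for $|z|<1$. Differentiating at $z=0$ gives $\int\lambda^{-1}d\nu=0$. Since $\operatorname{Re}\lambda^{-1}=|\lambda|^{-2}\operatorname{Re}\lambda$, the formula follows.

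Let $\lambda_0$, with $|\lambda_0|>1$, be an eigenvalue at $\theta_0\in\Theta$ but not at $\theta_1\in\Theta$. A continuous eigenvalue branch from $\lambda_0$ along the segment $[\theta_0,\theta_1]$ is nonconstant. Hence $\mathcal S$ contains a nondegenerate continuum outside the closed unit disk.

If $\nu$ were carried by the unit circle, it would be the equilibrium measure of the circle. Then $U(z)=\log|z|>0=\log\operatorname{cap}\mathcal S$ on that continuum, contrary to (F1). So $\nu(\{|\lambda|>1\})>0$, and $\lambda_{\mathcal S}>0$. ∎

### B. Proof of Theorem 1

The noise does not affect $K_N$ and is set to zero. Constants are independent of $N$.

*Step 1: Polynomial form of the problem.* To a polynomial $p(\lambda)=\sum_{i=0}^Np_i\lambda^{N-i}$ with $p_i\in\mathbb C^m$, associate the initial state $x=Bp_0$ and the offsets $g_i=p_{i+1}$. The predictions are
$$\phi_t(\theta)=\sum_{i=0}^t\tilde A(\theta)^{t-i}Bp_i.$$
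Extend the cost to complex data by adding the costs of the real and imaginary parts, and denote it by $\mathcal J_N(p)$. Define the norm
$$\|p\|_\circ^2=\sum_{t=0}^N\big(|p_t|^2+\mathbf E|\phi_t|^2\big).$$
Then
$$C^{-1}\|p\|_\circ^2\le\mathcal J_N(p)\le C\|p\|_\circ^2.\tag{10}$$
The lower bound uses $Q,R>0$, the identity $g_t=\pi_t-K\phi_t$, and the inequalities $|p_0|\le C|\phi_0|$ and $|\phi_N|\le C(|\phi_{N-1}|+|g_{N-1}|)$.

Leading zero coefficients do not change $\|p\|_\circ$, so this norm does not depend on $N$. Multiplication by $\lambda$ appends one step with zero offset. Therefore
$$\|\lambda p\|_\circ\le C\|p\|_\circ.\tag{11}$$

The minimizer of $\mathcal J_N$ subject to $p_0=\xi$ is linear in $\xi\in\mathbb C^m$. Write it as $M_N(\lambda)\xi$, where
$$M_N(\lambda)=I\lambda^N+(K_N-K)B\,\lambda^{N-1}+\cdots.$$
The polynomial $D_N=\det M_N$ is monic of degree $mN$. The sum of its zeros is $-\operatorname{tr}((K_N-K)B)$.

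*Step 2: The zeros of $D_N$ are bounded.* If $D_N(\zeta)=0$, choose $\xi\ne0$ with $M_N(\zeta)\xi=0$. Write $M_N\xi=(\lambda-\zeta)f$. The polynomial $\lambda f$ has degree $N$ and leading coefficient $\xi$. Optimality, (10) and (11) give $\|M_N\xi\|_\circ\le C\|f\|_\circ$. Hence
$$|\zeta|\,\|f\|_\circ=\|\lambda f-M_N\xi\|_\circ\le C\|f\|_\circ,$$
so $|\zeta|\le C$.

*Step 3: Upper bound on the optimal cost.* Let $f(\lambda)=\sum_if_i\lambda^{N-i}$ be the monic scalar polynomial of degree $N$ with least sup norm on $\mathcal S_\delta$. Since $\mathcal S_\delta$ contains the unit circle, $|f_i|\le\|f\|_{\mathcal S_\delta}$. The truncations of $f$ satisfy
$$f^{[t]}(\lambda):=\sum_{i\le t}f_i\lambda^{t-i}=\lambda^{t-N}f(\lambda)-\sum_{i>t}f_i\lambda^{t-i}.$$
Use the first expression for $|\lambda|\le1$ and the second for $|\lambda|>1$. This gives $\|f^{[t]}\|_{\mathcal S_\delta}\le(N+1)\|f\|_{\mathcal S_\delta}$.

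For $p=f\xi$, the predictions are $\phi_t=f^{[t]}(\tilde A)B\xi$. Cauchy's formula on a fixed cycle in $\mathcal S_\delta\setminus\mathcal S$ around $\mathcal S$ gives $\|f^{[t]}(\tilde A(\theta))\|\le C_\delta\|f^{[t]}\|_{\mathcal S_\delta}$ for all $\theta\in\Theta$. By optimality, (10) and (F2), for each fixed $\xi$,
$$\limsup_{N\to\infty}\|M_N\xi\|_\circ^{1/N}\le\operatorname{cap}\mathcal S.\tag{12}$$

*Step 4: The cost controls the sup norm.* The claim is that, for every $\varepsilon>0$,
$$\|p\|_{\mathcal S}\le C_\varepsilon e^{\varepsilon N}\|p\|_\circ\qquad\text{whenever }\deg p\le N.\tag{13}$$
On the unit disk, $|p(\lambda)|\le\sqrt{N+1}\,\|p\|_\circ$. It remains to treat eigenvalues with $|\lambda|>1$.

The Remez inequality of [23] states the following. Let $V\subset\mathbb R^d$ be a convex body, and let $Z\subseteq V$ have at least the fraction $1-\eta$ of its volume. Then every real polynomial $h$ of degree at most $k$ satisfies
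$$\|h\|_V\le\mathrm{Ch}_k\Big(\frac{1+\eta^{1/d}}{1-\eta^{1/d}}\Big)\|h\|_Z,$$
where $\mathrm{Ch}_k$ is the Chebyshev polynomial. For any $\varepsilon'>0$, the factor is at most $e^{\varepsilon'k}$ once $\eta$ is small enough.

Take $V=\Theta_\delta$ and $Z=\{\theta\in\Theta:h^2\le s\,\mathbf Eh^2\}$. Then $\mu(\Theta\setminus Z)\le1/s$. Lebesgue measure on $\Theta$ is absolutely continuous with respect to $\mu$. Hence a small $\delta$ and a large $s$, both independent of $h$, make $\eta$ as small as required. The real and imaginary parts of the entries of $\phi_N$ have degree at most $N\deg A$. So for some $\delta=\delta(\varepsilon)>0$,
$$\|\phi_N\|_{\Theta_\delta}\le C_\varepsilon e^{\varepsilon N}\|p\|_\circ.\tag{14}$$

If $y\tilde A(\theta)=\lambda y$ with $|y|=1$, then $y\phi_N(\theta)=yBp(\lambda)$.

In case 1 of Assumption 1, the Hautus test and compactness bound $|yB|$ away from zero over all such $(\theta,\lambda,y)$ with $\theta\in\Theta$ and $|\lambda|\ge1$. Thus (14) gives (13).

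In case 2, let $W=I+\tau e_ie_j^\top$, where the $e_i$ are the standard basis vectors. For a small fixed $\tau>0$, the matrix $W^{-1}\tilde A(\theta)W-BK$ lies in $\Theta_\delta$ for all $\theta\in\Theta$ and all $i,j$. The matrix $W^{-1}\tilde A(\theta)W$ has the left eigenvector $yW$ with the same eigenvalue $\lambda$. So (14) bounds both $yBp(\lambda)$ and $yWBp(\lambda)$. It therefore bounds their difference $\tau y_i(Bp(\lambda))_j$. Choose $i$ with $|y_i|\ge n^{-1/2}$ and let $j$ vary. Since $B$ has full column rank, (13) follows.

*Step 5: The sum of the zeros.* By (12), (13) and Hadamard's inequality,
$$\|D_N\|_{\mathcal S}\le(\operatorname{cap}\mathcal S)^{mN}e^{o(N)}.$$
Choose $r$ so that $\{|\lambda|<r\}$ contains $\mathcal S$ and the zeros $\zeta$ of all the $D_N$. The function
$$h_N(z)=\sum_\zeta\log(1-\zeta z)-mN\int\log(1-\lambda z)\,d\nu(\lambda)$$
is analytic for $|z|<1/r$ and vanishes at $0$. Its real part is $\log|D_N(1/z)|-mN\,U(1/z)$. By (F3), this is at most $o(N)$, uniformly in $z$. The Borel–Carathéodory inequality gives
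$$|h_N'(0)|\le2r\sup\operatorname{Re}h_N=o(N).$$
Since $h_N'(0)=\operatorname{tr}((K_N-K)B)+mN\lambda_{\mathcal S}$, this proves (3). The remaining claims follow because the spectral radius of an $n\times n$ matrix is at least the modulus of its trace divided by $n$. ∎

### C. Proof of Proposition 2

By (5), the level of $x$ is at most $(1+|x|)^{1/2}$, so $|\kappa(x)|^2\le(1+|x|)^3$. The reference policy incurs no penalty. Its cost is at most $C(1+|x|^2+|\kappa(x)|^2)$. Hence every admissible first input satisfies
$$\|u\|_R^2+\max\{0,|x|^2-\varrho^2\}\,|u-\kappa(x)|^2\le C(1+|x|)^3.$$
The second term gives (7) for $|x|\ge2\varrho+1$. The first term gives it for the remaining states. ∎

### D. Proof of Proposition 3

All asymptotic statements refer to $\ell\to\infty$. By (5), for each fixed integer $i$,
$$H_{\ell+i}=H^{1+o(1)},\qquad r_{k+i}/r_k=H^{o(1)},\qquad r_k\ge H^\ell.\tag{15}$$

*Part (i).* By (4), $F\Sigma F^\top$ has a unit eigenvector with eigenvalue $\sigma^2>0$. Condition on the component of $Fw$ orthogonal to it. Then $|X|^2=Y+a_1$, where $Y=(a_2+\sigma\xi)^2$, the variable $\xi$ is standard normal, and $a_1,a_2$ are constants.

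The density of $Y$ is $f(y)=\psi(\sqrt y)/(2\sqrt y)$, where $\psi$ is a sum of two normal densities of variance $\sigma^2$. The supremum and the total variation of $\psi$ are bounded in terms of $\sigma$ alone. Hence, for $h>0$, the variation of $f$ on $[h,\infty)$ is at most $C/\sqrt h$, and $\mathbf{Pr}[Y\le2h]\le C\sqrt h$.

Consider disjoint intervals $I$ of length at most $h$, each with a subinterval $I'$. If $I\subset[a_1+h,\infty)$, then
$$\Big|\mathbf{Pr}[|X|^2\in I']-\frac{|I'|}{|I|}\,\mathbf{Pr}[|X|^2\in I]\Big|$$
is at most $h$ times the oscillation of $f$ on $I-a_1$. The other intervals together contribute at most $\mathbf{Pr}[Y\le2h]$. The sum of all these errors is therefore at most $C\sqrt h$. This bound persists when the conditioning is removed.

Apply the bound to the cells, with $h=e^{-H_{\ell-2}}$. The error is then smaller than any fixed power of $1/H$. The marked parts in shell $k$ have relative length $1/H$, which proves the first inequality.

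Every cell of $\mathcal B_k$ has a level between $\ell-2$ and $\ell+1$. It therefore contains an interval on which $\|\mathcal K-G\|\le1/H_{\ell-2}\le H^{-1/2}$. The relative length of this interval is at least $H^{-(mn+1)-o(1)}\ge2H^{-(mn+2)}$. The probability in the second inequality is thus at least
$$\mathbf{Pr}[X\notin\mathcal B_k]+2H^{-(mn+2)}\,\mathbf{Pr}[X\in\mathcal B_k]-C\sqrt h\ \ge\ H^{-(mn+2)}.$$

Since $a$ is arbitrary, both inequalities apply to $x_t$ conditionally on the past, for every $t\ge1$.

*A bound on the disturbances.* Write the closed loop as
$$x_{t+1}=\big(\hat A+\hat B\mathcal K(|x_t|^2)\big)x_t+d_t,\qquad d_t=\hat B(u_t-\kappa(x_t))+Fw_t.$$
Let $\mathcal G$ be the event that $|Fw_t|\le r_k^{1/2}$ for all $t<T_{\ell+2}$. By Chebyshev's inequality and (15), its complement has probability at most $CT_{\ell+2}/r_k\le1/(2H)$. On $\mathcal G$, (7) and (15) give
$$|d_t|\le r_k^{2/3}\qquad\text{whenever }|x_t|\le r_{k+2},\ t<T_{\ell+2}.\tag{16}$$

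*Part (ii).* The stabilizing gains form a nonempty open set, so $\hat A+\hat BG_j$ is Schur for some $j$. Choose a norm with $|x|\le|x|_*\le C|x|$ in which this matrix has operator norm $\alpha_0<1$, and fix $\alpha\in(\alpha_0,1)$.

For $\ell\ge j$, zone $j$ of shell $k$ has the form $\rho\le|x|\le e^\ell\rho$, with $r_k<\rho$ and $e^\ell\rho<r_{k+1}$. For large $\ell$, (16) gives on $\mathcal G$
$$|x_{t+1}|_*\le\alpha|x_t|_*\qquad\text{if }x_t\text{ is in the zone and unmarked},\tag{17}$$
$$|x_{t+1}|_*\le\alpha\ell^2\max\{|x_t|,\rho\}\qquad\text{if }|x_t|\le e^\ell\rho.\tag{18}$$

Put $M=\gamma+2$. Let $\mathcal G'$ be the event that, among any $\ell$ consecutive times in $[1,T_{\ell+2}]$, fewer than $M$ have a marked state in shell $k$. By part (i), its complement has probability at most
$$T_{\ell+2}\,\ell^M(2/H)^M=H^{-2+o(1)}\le1/(2H).$$

Suppose that, on $\mathcal G\cap\mathcal G'$, the norm of the state first exceeds $e^\ell\rho$ at a time $t_1\le T_{\ell+2}$. Let $t_0<t_1$ be the last earlier time with $|x_{t_0}|<\rho$. The $L=t_1-t_0-1$ intermediate states lie in the zone, and at most $M(L/\ell+1)$ of them are marked. By (17) and (18),
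$$|x_{t_1}|\le\ell^2\rho\,\alpha^L\,\ell^{2M(L/\ell+1)}=\rho\,\ell^{2M+2}\big(\alpha\,\ell^{2M/\ell}\big)^L.$$
For large $\ell$, one has $\alpha\ell^{2M/\ell}<1$ and $\ell^{2M+2}<e^\ell$. This contradicts the definition of $t_1$.

*Part (iii).* Let $z_t$ be the uncontrollable component of $x_t$ in a Kalman decomposition. It obeys a Schur recursion driven by the noise alone. Choose a gain $G_*$ that is deadbeat on the controllable subspace. Then
$$|(\hat A+\hat BG_*)^nx_t|\le C|z_t|.$$
If $x_0\in\mathcal B_k$ and $\mathcal G$ occurs, there is a fixed $\beta<1$ such that
$$|z_t|\le C\beta^tr_{k+2}+Cr_k^{1/2}=o(r_{k-2})\qquad\text{for }T_\ell/2\le t\le T_\ell.$$

Call a time $t$ *good* if $x_t\notin\mathcal B_k$ or $\|\mathcal K(|x_t|^2)-G_*\|\le H^{-1/2}$. The interval $[T_\ell/2,T_\ell)$ contains at least $T_\ell/(3n)$ disjoint runs of $n$ consecutive times. By part (i), each run is entirely good with conditional probability at least $H^{-n(mn+2)}$. The probability that no run is entirely good is therefore at most $e^{-H/(3n)}\le1/(2H)$.

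Suppose that $\mathcal G$ occurs, that the run $t,\dots,t+n-1$ is good, and that the state stays in $\mathcal B_k$ up to time $T_\ell$. During the run, the state follows the matrix $\hat A+\hat BG_*$ with an error per step of at most
$$\|\hat B\|H^{-1/2}r_{k+2}+r_k^{2/3}=o(r_{k-2}).$$
Hence $|x_{t+n}|=o(r_{k-2})$, which contradicts $x_{t+n}\in\mathcal B_k$. ∎

### E. Proof of Proposition 4

Put $T=T_\ell$, $X^*=\max_{t\le T}|x_t|$ and $b_i=\mathbf{Pr}[X^*>r_i]$. Proposition 3(ii), applied to shell $k+1$, gives $b_{k+2}\le1/H$.

Let $i\ge k+2$. If $|x_t|\le r_i$ and $|Fw_t|\le r_i$, then $|x_{t+1}|\le C\ell_ir_i\le r_{i+1}$. Apply the strong Markov property at the first time the norm exceeds $r_i$, and then Proposition 3(ii) to shell $i+1$. This gives
$$b_{i+2}\le b_i/H_{\ell_{i+1}}+T\,\mathbf{Pr}[|Fw|>r_i].$$
For large $\ell$, (15) at index $i$ gives $(r_{i+4}/r_{i+2})^q\le H_{\ell_{i+1}}/2$, $T\le r_i$ and $r_{i+4}\le r_i^2$. The Gaussian tail bound then yields
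$$r_{i+4}^qb_{i+2}\le\tfrac12r_{i+2}^qb_i+1/r_i.$$
Summing over $i=k+2,k+4,\dots$ gives
$$\mathbf E\big[(X^*)^q;X^*>r_{k+2}\big]\le\sum_ir_{i+2}^qb_i\le2r_{k+4}^q/H+1.\tag{19}$$
Thus $\mathbf E(X^*)^q\le H^{o(1)}r_k^q$, which proves the second inequality.

If $|x_T|>r_{k-1}$, then one of three events occurs by time $T$:

- the norm exceeds $r_{k+2}$;
- the state stays in $\mathcal B_k$ throughout;
- the norm falls to $r_{k-2}$ or below and later exceeds $r_{k-1}$.

By Proposition 3(ii), (iii) and the strong Markov property, each has probability at most $1/H_{\ell-2}$. Together with (19),
$$\mathbf E|x_T|^q\le r_{k-1}^q+3r_{k+2}^q/H_{\ell-2}+2r_{k+4}^q/H+1\le\big(e^{-3(\ell-1)^2}+H^{-1+o(1)}\big)r_k^q.$$
This is at most $2^{-\ell}|x_0|^q$ for large $\ell$. ∎

### F. Proof of Theorem 2

By Proposition 2, it suffices to consider Borel feedbacks that satisfy (7). These include $u=\kappa(x)$.

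*Part (a): Choice of levels.* Start with $\ell_1=1$ and $r_1=e$. Given $\ell_k=\ell$, define $r_{k+1}$ by (5). Set $\ell_{k+1}=\ell+1$ if
$$r_{k+1}\ge e^{(\ell+1)^4}\qquad\text{and}\qquad\vartheta(\sqrt{r_{k+1}}-2)\ge T_{\ell+1},$$
and set $\ell_{k+1}=\ell$ otherwise. Then (5) holds and $\ell_k\to\infty$. The resulting $\kappa$ depends only on $n$, $m$ and $\vartheta$.

Put $\chi=2+|x_0|$ and $\vartheta_0=\vartheta(|x_0|)$. Call a level $\ell\ge2$ *fast* if $T_\ell\le\vartheta_0$, and *slow* otherwise. By construction, every state of a slow level has norm greater than $\chi^2$.

*Sampling times.* Let $a=q+\varepsilon$. Choose $\ell_*\ge3$ so that Proposition 4 holds at all levels $\ell\ge\ell_*$ for the exponents $q$, $a$ and $2a$. The states of lower level form a bounded set.

Time $0$ is a sampling time. If the state at a sampling time $s$ has level $\ell\ge\ell_*$, the next sampling time is $s+T_\ell$. Otherwise it is $s+1$. For an exponent $p$, define
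$$E_p(s)=\mathbf E\big[|x_s|^p;\ s\text{ is a sampling time}\big].$$
Let $E_{p,\ell}(s)$ be the same expectation restricted to states of level $\ell$. Both are set to zero for $s<0$.

Decompose according to the preceding sampling time and use Proposition 4. For $t\ge1$ and $p\in\{a,2a\}$,
$$E_p(t)\le C+\sum_{\ell\ge\ell_*}2^{-\ell}E_{p,\ell}(t-T_\ell).\tag{20}$$
The coefficients sum to less than $1/2$, so induction gives $E_{2a}(t)\le C\chi^{2a}$ for all $t$. For a slow level it follows that
$$E_{a,\ell}(s)\le\chi^{-2a}E_{2a}(s)\le C.\tag{21}$$
Substituting (21) in (20) gives $E_a(t)\le C+\frac12\max_{t-\vartheta_0\le s<t}E_a(s)$. A second induction gives
$$E_a(t)\le C+2^{-t/\vartheta_0}\chi^a.\tag{22}$$

*All times.* Let $s$ be the last sampling time not exceeding $t$. If $x_s$ has level below $\ell_*$, then $s=t$ and $|x_t|\le C$. If it has level $\ell\ge\ell_*$, then $t-T_\ell<s\le t$. The second inequality of Proposition 4 gives
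$$\mathbf E|x_t|^q\le C+\sum_{\ell\ge\ell_*}T_\ell H_\ell\max_{t-T_\ell<s\le t}E_{q,\ell}(s).$$
States of level $\ell$ have norm at least $e^{\ell^4}$, so $E_{q,\ell}\le e^{-\varepsilon\ell^4}E_{a,\ell}$. The series $\sum_\ell T_\ell H_\ell e^{-\varepsilon\ell^4}$ converges. Using (21) for the slow levels and (22) for the fast levels gives
$$\mathbf E|x_t|^q\le C\big(1+2^{-t/\vartheta_0}\chi^a\big),$$
which implies (8).

*Part (b).* For a controllable plant, the component $z_t$ is absent. The threshold in Propositions 3 and 4 then depends on the plant only through bounds on $\|\hat A\|$, $\|\hat B\|$ and $\|G_*\|$, the index $j$, and the constants attached to $|\cdot|_*$.

The same $j$ and the same norm serve in a neighborhood of a given plant, after a slight increase of $\alpha_0$. The gain $G_*$ can also be chosen continuously in a neighborhood, by Heymann's reduction to one input and Ackermann's formula. By compactness, one threshold $\ell$ serves for all of $\mathcal P$.

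Take $\ell_k=\ell$ for all $k$, $r_1=e^{\ell^4}$ and $T=T_\ell$. The schedule is bounded by $\ell$. Proposition 4 gives (9) for $|x|>r_3$. For $|x|\le r_3$, the feedback has linear growth, so $\mathbf E|x_T|^q$ is bounded uniformly over $\mathcal P$. ∎
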